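\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Exact Certificates and Optimal Rates for Learning\\
Input-Constrained Invariant Funnels from State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A performance funnel learned from demonstrations is useful only if the actuators can enforce it, and this is hard to verify when the inputs were not recorded. Trakas, Mirzaeedodangeh, and Lindemann gave two sufficient certificates for this problem. For control-affine plants with norm-bounded model errors, and demonstrations that obey the actuator limits, we give an exact certificate of funnel invariance from every initial time and state. If it holds, one static saturated feedback works for all plants consistent with the data. If it fails, and the samples avoid one degenerate position, some consistent plant cannot be kept in the funnel by any admissible input. We then determine the learning rate in dimension $n$. Suppose that the input matrix is known and nonsingular, the velocities are exact, the drift error has $r\ge1$ bounded derivatives, and the input matrix, the expert, and its funnel are sufficiently smooth. Then $M$ well-placed samples certify a funnel that exceeds the expert's by $O(M^{-\min\{r,2\}/n})$. No method does better in the worst case, whereas the optimal rate with recorded inputs is $M^{-r/n}$.
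\end{abstract}

\section{Introduction}
Prescribed performance control (PPC)~\cite{ppc} and funnel control~\cite{survey} express transient and steady-state requirements as a time-varying bound on the state. With bounded actuators, not every such bound can be met. One may widen the funnel during saturation~\cite{berger}, or keep it fixed and check a sufficient feasibility inequality~\cite{hopfe,mishra}. The recent work~\cite{dong} compares such a condition with the exact input requirement of a scalar example and finds a gap of a factor of about seven.

Demonstrations offer another source of information. They have been used to learn barrier functions~\cite{robey} and spatiotemporal tubes~\cite{das}. Set-membership estimates~\cite{milanese} turn data and Lipschitz bounds into safety filters~\cite{dicbf}. The data-driven Hamiltonian of Choi et al.~\cite{choi} bounds the available control authority by observed velocities. This bound is sufficient for safety, and the associated policy replays recorded inputs.

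The closest work is that of Trakas, Mirzaeedodangeh, and Lindemann~\cite{source}, who posed the problem of learning a funnel and an input-constrained controller from states alone. Their actuator-authority certificate \cite[Thm.~2]{source} excludes saturation, and the input bound it requires diverges as the initial state approaches the funnel boundary. Their data-driven certificate \cite[Thm.~3]{source} requires a sample spacing proportional to a decrease margin, and a Lipschitz bound on the derivative of a barrier Lyapunov function. Neither says which funnels the data can certify, or how many samples this takes. We answer both questions for funnel invariance.

Our contributions are as follows:
\begin{itemize}
\item A certificate that combines the nominal model with state data from input-admissible demonstrations (Theorem~\ref{thm:exact}). It is sufficient, and it is necessary unless a funnel vertex rests at a sample. It covers all initial states, permits saturation and nonsquare input matrices, and is implied by the hypothesis of \cite[Thm.~2]{source}.
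\item Matching worst-case bounds of order $M^{-\min\{r,2\}/n}$ on the excess width of a funnel learned from $M$ samples, for a known nonsingular input matrix, exact velocities, and suitable smoothness (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Missing inputs do not affect the exponent for $r\le2$, and they worsen it for every $r\ge3$.
\item A globally optimal funnel synthesis by a single differential equation, when the input matrix is known and diagonal and the drift error has a known Lipschitz bound (Proposition~\ref{prop:ode}).
\end{itemize}

Several ingredients are classical. The boundary condition comes from viability theory~\cite{aubin} and its game version~\cite{card}, and our feedback is a regularized form of extremal aiming~\cite{ks}. Seeking one controller for all consistent plants is the informativity viewpoint of~\cite{waarde}. The limit at order two is analogous to the saturation of positive approximation operators~\cite{korovkin}, and to the observation that sampled inequalities exploit smoothness poorly~\cite{rudi}. To our knowledge, the exact state-only certificate and the learning rates are new.

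\subsection{Notation}
The Euclidean norm and its induced norm are written $\|\cdot\|$. Absolute values and inequalities of vectors are componentwise, $\one$ is the all-ones vector, $e_i$ is a coordinate vector, and $(a)_+=\max\{a,0\}$. The map $\sat_b$ is the projection onto $\{w:|w|\le b\}$, and $\mathcal C=[-1,1]^n$. \emph{Weights} are nonnegative numbers that sum to one.

\section{Problem Formulation and Preliminaries}
This section describes the plant, the data, and the notion of invariance to be certified.

\subsection{System model and state data}
We study the system:
\begin{equation}
\dot x=f(x)+G(x)u,\qquad u\in\U:=\{u\in\R^m:|u|\le\bar u\}
\label{eq:plant}
\end{equation}
on $[0,T]$, where $x\in\R^n$, $\bar u>0$, and $f,G$ are locally Lipschitz. The dataset $\D=\{(x_a,v_a)\}_{a=1}^M$ consists of states and velocity estimates. For a known $\bar\delta_v\ge0$ and some \emph{unrecorded} inputs $u_a\in\U$, it satisfies:
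\begin{equation}
\|v_a-f(x_a)-G(x_a)u_a\|\le\bar\delta_v,\qquad a=1,\dots,M.
\label{eq:data}
\end{equation}

\begin{rem}
Sampled trajectories provide such data. For two states recorded $h$ seconds apart, let $x_a$ be their midpoint, $v_a$ their difference quotient, and $u_a$ the mean input between them. If the speed is at most $\bar v$, the trajectory stays within $\bar vh/2$ of $x_a$. Hence \eqref{eq:data} holds with $\bar\delta_v=L_F\bar vh/2$, where $L_F$ is a Lipschitz constant of \eqref{eq:plant} in $x$. Our necessity statements refer to the information in \eqref{eq:data}. Unlike~\cite{source}, we need the demonstrations used in $\D$ to respect the actuator limits.
\end{rem}

\subsection{Preliminaries on funnel invariance}
A \emph{funnel} is a $C^1$ function $\rho:[0,T]\to(0,\infty)^n$. Put $P(t)=\operatorname{diag}(\rho(t))$ and $\xi=P(t)^{-1}x$. A feedback renders $\rho$ \emph{invariant} if, for every $t_0\in[0,T)$ and $|x(t_0)|<\rho(t_0)$, the solution exists and satisfies $|x(t)|<\rho(t)$ on $[t_0,T]$. We call $\rho$ \emph{viable} for a plant if, from every such initial condition, some measurable $\U$-valued input achieves $|x(t)|\le\rho(t)$ on $[t_0,T]$. This input may depend on the plant, so viability is necessary for invariance under a controller of any kind.

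Boundary points and their unit outer normals form the compact set:
\begin{align*}
\N(\rho):=\{(t,P(t)\zeta,p):\ &t\in[0,T],\ \zeta\in\mathcal C,\ \|p\|=1,\\
&\zeta_i=\sign p_i\text{ if }p_i\ne0\}.
\end{align*}
The next lemma is the usual tangency condition~\cite{aubin}, proved here for initial states in the open funnel.

\begin{lemma}\label{lem:nec}
If $\rho$ is viable for $(f,G)$, then for all $(t,x,p)\in\N(\rho)$:
\begin{equation}
\min_{u\in\U}p^\top\bigl(f(x)+G(x)u\bigr)\le|p|^\top\dot\rho(t).
\label{eq:tangent}
\end{equation}
\end{lemma}
\begin{proof}
Suppose \eqref{eq:tangent} fails at $(t_0,P(t_0)\zeta,p)$. By continuity we may take $t_0<T$. With $\nu=P(t_0)p$, we have $\nu^\top(\xi-\zeta)\le0$ for all $\xi\in\mathcal C$. The normalized state obeys:
\[
\dot\xi=F(t,\xi,u):=P^{-1}\bigl(f(P\xi)+G(P\xi)u-\dot P\xi\bigr)
\]
and $\nu^\top F(t_0,\zeta,u)>0$ for all $u\in\U$. The map $F$ is bounded and uniformly continuous on $[0,T]\times\mathcal C\times\U$. Hence there are $\tau,\gamma>0$ such that, for all small $\epsilon>0$, every trajectory that starts at $\xi(t_0)=(1-\epsilon)\zeta$ and stays in $\mathcal C$ has $\nu^\top\dot\xi\ge\gamma$ on $[t_0,t_0+\tau]$. Then $\nu^\top(\xi(t_0+\tau)-\zeta)\ge\gamma\tau-\epsilon\nu^\top\zeta$. This is positive for small $\epsilon$, a contradiction.
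\end{proof}

\subsection{Working assumption}
\begin{assumption}\label{ass:model}
We know locally Lipschitz maps $\hat f,\hat G$, constants $\bar\delta_f,\bar\delta_G,L\ge0$, and an integer $r\ge0$ such that $\Delta_f:=f-\hat f$ and $\Delta_G:=G-\hat G$ satisfy:
\[
\|\Delta_f(x)\|\le\bar\delta_f,\qquad\|\Delta_G(x)\|\le\bar\delta_G,\qquad x\in\R^n.
\]
If $r\ge1$, then $\Delta_f\in C^{r-1}$ and its derivatives of orders $0,\dots,r-1$ are $L$-Lipschitz.
\end{assumption}

The case $r=0$ covers \cite[Assumption~1]{source}, since radial truncation makes the error bounds global without changing the plant on the operating region. A plant is \emph{admissible} if it satisfies Assumption~\ref{ass:model}. It is \emph{consistent} if it also satisfies \eqref{eq:data} for some inputs in $\U$. The set $\Sigma_\D$ of consistent plants contains the true one.

\subsection{Control objective}
We seek a funnel that is as narrow as possible, together with a $\U$-valued feedback that renders it invariant for every plant in $\Sigma_\D$.

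\begin{rem}
Invariance includes the performance objective of~\cite{source}, which is stated for $t_0=0$. Our sufficiency results therefore apply to that objective. Our necessity results and lower bounds concern invariance from all initial times.
\end{rem}

\section{Controller Construction and Funnel Constraint}
We first construct a feedback whose boundary action does not depend on the drift. The data are then needed only to constrain the funnel.

\subsection{Margin Function}
For $\xi\in(-1,1)^n$ and $\ell\in(0,1]$, let $z(\xi,\ell):=\xi-\sat_{(1-\ell)\one}(\xi)$. Its norm is the distance from $\xi$ to $(1-\ell)\mathcal C$. Define:
\begin{align*}
\eta(\xi)&:=\max\{\ell\in(0,1]:\|z(\xi,\ell)\|\le\ell/2\},\\
\nu(\xi)&:=2z(\xi,\eta(\xi))/\eta(\xi).
\end{align*}
The level sets of $\eta$ are boundaries of cubes with rounded corners. Since $\|z(\xi,\ell)\|/\ell$ is nondecreasing in $\ell$, one can compute $\eta$ by bisection.

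\begin{lemma}\label{lem:eta}
Let $d=1-\|\xi\|_\infty$. Then $d\le\eta\le2d$, $\eta$ is $2$-Lipschitz, and $\nu$ is locally Lipschitz. On $\{\eta<1\}$, we have $\|\nu\|=1$, $\eta$ is $C^1$, and:
\begin{equation}
\nabla\eta=-\nu/(\|\nu\|_1-\tfrac12).
\label{eq:grad}
\end{equation}
\end{lemma}
\begin{proof}
The bounds follow from $z(\xi,d)=0$ and $\|z(\xi,\ell)\|\ge\ell-d$. Let $\epsilon=\|\xi'-\xi\|<\eta(\xi)/2$ and $\ell=\eta(\xi)-2\epsilon$. The cube $(1-\ell)\mathcal C$ contains the $2\epsilon$-neighborhood of $(1-\eta(\xi))\mathcal C$, so $\|z(\xi',\ell)\|\le\eta(\xi)/2+\epsilon-2\epsilon=\ell/2$. Thus $\eta(\xi')\ge\eta(\xi)-2\epsilon$, which holds trivially for larger $\epsilon$. As $z$ is Lipschitz, both Lipschitz claims follow.

Where $\eta<1$, maximality shows that the $C^1$ function $\frac12\|z(\xi,\ell)\|^2-\ell^2/8$ vanishes at $\ell=\eta$. Its derivatives in $\xi$ and $\ell$ there are $z$ and $\|z\|_1-\eta/4\ge\eta/4$. The implicit function theorem gives \eqref{eq:grad}.
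\end{proof}

\subsection{Controller}
The worst-case effect of an input $w$ in direction $p$ is:
\[
\psi(x,p,w):=p^\top\hat G(x)w+\bar\delta_G\|p\|\|w\|.
\]
Let $u_0(t,x)$ be any continuous $\U$-valued feedback on the open funnel that is locally Lipschitz in $x$. Examples are zero and the learned controller of~\cite{source}. Choose any $k>0$ and $\eta_0\in(0,1]$. With $p=P^{-1}\nu(\xi)$ and $\kappa=k(1/\eta-1/\eta_0)_+$, set:
\begin{equation}
u(t,x):=\argmin_{w\in\U}\Bigl\{\tfrac12\|w-u_0\|^2+\kappa\,\psi(x,p,w)\Bigr\}.
\label{eq:ctrl}
\end{equation}
This feedback equals $u_0$ wherever $\eta\ge\eta_0$.

\begin{rem}\label{rem:explicit}
With $b=u_0-\kappa\hat G^\top p$ and $c=\kappa\bar\delta_G\|p\|$, the input minimizes $\frac12\|w-b\|^2+c\|w\|$ over $\U$. The optimality conditions give $u=\sat_{\bar u}(\vartheta b)$. Here $\vartheta=0$ if $\|b\|\le c$. Otherwise $\vartheta\in(0,1]$ solves $(1/\vartheta-1)\|\sat_{\bar u}(\vartheta b)\|=c$, whose left side is strictly decreasing. For $\bar\delta_G=0$, the law is simply $u=\sat_{\bar u}(u_0-\kappa\hat G^\top p)$.
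\end{rem}

For a drift $f$, define:
\begin{align*}
\Gamma_f(x,p)&:=p^\top f(x)+\min_{w\in\U}\psi(x,p,w),\\
\Lambda_f(\rho)&:=\max_{(t,x,p)\in\N(\rho)}\bigl\{\Gamma_f(x,p)-|p|^\top\dot\rho(t)\bigr\}.
\end{align*}
The function $\Gamma_f$ is positively homogeneous in $p$. It is Lipschitz in $x$ on compact sets, uniformly over unit vectors $p$. If $r\ge1$, the constant is also uniform over admissible $f$.

\begin{proposition}\label{prop:suff}
If $(f,G)$ is admissible and $\Lambda_f(\rho)\le0$, then \eqref{eq:ctrl} renders $\rho$ invariant for $(f,G)$.
\end{proposition}
\begin{proof}
Adding the variational inequalities for two pairs $(b,c)$ and $(b',c')$ in Remark~\ref{rem:explicit} gives $\|u-u'\|\le\|b-b'\|+|c-c'|$. By Lemma~\ref{lem:eta}, the feedback is thus continuous and locally Lipschitz in $x$. A unique maximal solution exists in the open funnel.

Consider a time at which $\eta\le\eta_0/2$, so that $\kappa\ge k/(2\eta)$. Comparing $u$ in \eqref{eq:ctrl} with a minimizer of $\psi$ yields $\psi(x,p,u)\le\min_w\psi(x,p,w)+2\|\bar u\|^2/\kappa$. Hence:
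\begin{equation}
p^\top\dot x\le\Gamma_f(x,p)+4\|\bar u\|^2\eta/k.
\label{eq:near}
\end{equation}
Let $\zeta_i=\sign p_i$ if $p_i\ne0$, and $\zeta_i=\xi_i$ otherwise. If $p_i\ne0$, then $\xi_i$ has the sign of $p_i$ and $|\xi_i|>1-\eta$. Thus $\|\zeta-\xi\|\le\sqrt n\,\eta$ and $(t,P\zeta,p/\|p\|)\in\N(\rho)$. The hypothesis gives:
\[
\Gamma_f(P\zeta,p)\le|p|^\top\dot\rho=p^\top\dot P\zeta.
\]
Since $P$, $P^{-1}$, and $\dot P$ are bounded, replacing $\zeta$ by $\xi$ changes each side by at most a constant times $\eta$. Together with \eqref{eq:near}, we obtain:
\[
\nu^\top\dot\xi=p^\top(\dot x-\dot P\xi)\le C_0\eta
\]
for a constant $C_0>0$ independent of $(t,x)$. As $\|\nu\|_1\ge1$, \eqref{eq:grad} implies $\dot\eta\ge-2C_0\eta$ whenever $\eta\le\eta_0/2$. Therefore:
\[
\eta(\xi(t))\ge\min\{\eta(\xi(t_0)),\eta_0/2\}\,e^{-2C_0(t-t_0)}.
\]
Because $d\ge\eta/2$, $\xi$ stays in a compact subset of $(-1,1)^n$, and the solution extends to $T$.
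\end{proof}

\subsection{Data-Driven Funnel Constraint}
Taking suprema over $(f,G)\in\Sigma_\D$, let $\Gamma_\D:=\sup\Gamma_f$ and $\Lambda_\D:=\sup\Lambda_f$. We call $\rho$ \emph{certified} if $\Lambda_\D(\rho)\le0$, that is, if:
\begin{equation}
\Gamma_\D(x,p)\le|p|^\top\dot\rho(t),\qquad\forall(t,x,p)\in\N(\rho).
\label{eq:cert}
\end{equation}
For Lipschitz errors, the supremum over plants is a finite-dimensional program in which the missing inputs are variables.

\begin{proposition}\label{prop:finite}
Let $r=1$. If $\bar\delta_G>0$, let the $x_a$ be distinct. Then $\Gamma_\D(x,p)-\Gamma_{\hat f}(x,p)$ is the optimal value of:
\begin{equation}
\begin{aligned}
\max_{d_a,u_a}\ &p^\top d_0\\
\text{s.t. }&\|d_a\|\le\bar\delta_f,\quad\|d_a-d_b\|\le L\|x_a-x_b\|,\\
&\|v_a-\hat f(x_a)-d_a-\hat G(x_a)u_a\|\le\bar\delta_v+\bar\delta_G\|u_a\|.
\end{aligned}
\label{eq:finite}
\end{equation}
Here $x_0:=x$, the first line of constraints ranges over $0\le a,b\le M$, and the second over $1\le a\le M$ with $u_a\in\U$.
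\end{proposition}
\begin{proof}
Every consistent plant gives the feasible point $d_a=\Delta_f(x_a)$. Conversely, take a feasible point. By Kirszbraun's theorem~\cite{kirszbraun}, an $L$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has an $L$-Lipschitz extension to the whole space. Extend $x_a\mapsto d_a$ and project the values onto the ball of radius $\bar\delta_f$. This gives an admissible $\Delta_f$ with $\Delta_f(x_a)=d_a$.

Split the residual in the last constraint into a vector of norm at most $\bar\delta_v$ and a vector $q_a$ with $\|q_a\|\le\bar\delta_G\|u_a\|$. Let $D_a=q_au_a^\top/\|u_a\|^2$, or $D_a=0$ if $u_a=0$. Choose Lipschitz functions $\chi_a:\R^n\to[0,1]$ with disjoint supports and $\chi_a(x_a)=1$, and set $\Delta_G=\sum_a\chi_aD_a$. If $\bar\delta_G=0$, set $\Delta_G=0$ instead. The resulting plant is consistent.
\end{proof}

For $\bar\delta_G=0$, \eqref{eq:finite} is a second-order cone program. In general, replacing $\|u_a\|$ by $\|\bar u\|$ gives a cone program whose value is an upper bound.

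\section{Data-Driven Funnel Synthesis}
\subsection{Optimization Problem}
Let $\rho^{\rm low}\le\rho^{\rm up}$ be funnels, for example smoothed versions of the quantile envelopes of~\cite{source}, and let $\lambda>0$. We consider:
\begin{subequations}\label{eq:opt}
\begin{align}
\inf_\rho\ &\int_0^T\one^\top\rho(t)\,dt\\
\text{s.t. }&\rho(0)\ge\rho^{\rm low}(0),\qquad\rho\le\rho^{\rm up},\label{eq:o1}\\
&\dot\rho\ge\dot\rho^{\rm low}-\lambda(\rho-\rho^{\rm low}),\label{eq:o2}\\
&\Lambda_\D(\rho)\le0.\label{eq:o3}
\end{align}
\end{subequations}
Constraint \eqref{eq:o2} keeps $\rho$ above $\rho^{\rm low}$ and limits how fast it approaches this envelope. It takes the place of the spline constraints in~\cite{source}. No controller parameter appears in \eqref{eq:opt}. Theorem~\ref{thm:exact} shows that, apart from its one degenerate case, this restriction loses no funnel.

\subsection{Global Solution for Diagonal Input Matrices}
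Problem \eqref{eq:opt} is nonconvex in general, but it has an explicit solution when each actuator drives one state. For $\rho\in(0,\infty)^n$, define:
\[
\Phi_i(\rho):=\max\{\Gamma_\D(x,\sigma e_i):\sigma=\pm1,\ |x|\le\rho,\ x_i=\sigma\rho_i\}.
\]

\begin{proposition}\label{prop:ode}
Let $r\ge1$ and $\bar\delta_G=0$, and let $\hat G$ be square and diagonal. Let $\rho^\circ$ be the maximal solution of:
\begin{equation}
\dot\rho_i=\max\bigl\{\Phi_i(\rho),\ \dot\rho_i^{\rm low}-\lambda(\rho_i-\rho_i^{\rm low})\bigr\}
\label{eq:ode}
\end{equation}
with $\rho(0)=\rho^{\rm low}(0)$. Then \eqref{eq:opt} is feasible if and only if $\rho^\circ$ exists on $[0,T]$ and $\rho^\circ\le\rho^{\rm up}$. In that case $\rho^\circ$ is feasible and lies below every feasible funnel.
\end{proposition}
\begin{proof}
Here $\Gamma_f(x,p)=\sum_i(p_if_i(x)-\bar u_i|p_i\hat G_{ii}(x)|)$, so:
\[
\Gamma_\D(x,p)\le\sum_{i:\,p_i\ne0}|p_i|\,\Gamma_\D(x,\sign(p_i)e_i).
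\]
Thus \eqref{eq:cert} needs to be checked only for $p=\pm e_i$, where it reads $\dot\rho\ge\Phi(\rho)$. Constraints \eqref{eq:o2} and \eqref{eq:o3} therefore say that $\rho$ is a supersolution of \eqref{eq:ode}.

The right side of \eqref{eq:ode} is continuous and locally Lipschitz in $\rho$. Its $i$-th component is nondecreasing in $\rho_j$ for $j\ne i$, because the face in $\Phi_i$ grows with $\rho_j$. For such systems, a supersolution that starts above a solution stays above it~\cite{walter}. Hence $\rho^{\rm low}\le\rho^\circ\le\rho$ for every feasible $\rho$, which also rules out finite escape. Conversely, if $\rho^\circ$ exists on $[0,T]$ and $\rho^\circ\le\rho^{\rm up}$, it meets all constraints.
\end{proof}

\section{Theoretical Guarantees}
We now show that \eqref{eq:cert} is exact, bound the amount of data it needs, and prove that this bound is optimal.

\subsection{Exact Certificate}
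We say that a vertex \emph{rests at a sample} if $\rho(t)=|x_a|$ for some $a$ and all $t$ in an interval of positive length.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:model} and \eqref{eq:data} hold. If $\bar\delta_G>0$, suppose that no vertex of the funnel $\rho$ rests at a sample. For any $u_0,k,\eta_0$ as in \eqref{eq:ctrl}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda_\D(\rho)\le0$.
\item[(ii)] The feedback \eqref{eq:ctrl} renders $\rho$ invariant for every plant in $\Sigma_\D$.
\item[(iii)] The funnel $\rho$ is viable for every plant in $\Sigma_\D$.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold without the condition on vertices.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Suppose (i) fails. Then there are $(f,G)\in\Sigma_\D$ and $(t,x,p)\in\N(\rho)$ with:
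\begin{equation}
\Gamma_f(x,p)>|p|^\top\dot\rho(t).
\label{eq:viol}
\end{equation}
If $\bar\delta_G=0$, this plant violates \eqref{eq:tangent}, and (iii) fails.

Let $\bar\delta_G>0$. Since \eqref{eq:viol} is an open condition, we can arrange that $x$ is not a sample. If some $p_i=0$, perturb $x_i$. Otherwise $x=P(t)\zeta$ is a vertex, and we perturb $t$. This succeeds because a continuous vertex that remained in the finite sample set over an interval would rest at a sample.

The minimax theorem for bilinear functions on compact convex sets provides $\theta\in\R^m$ with $\|\theta\|\le\bar\delta_G$ and:
\[
\min_{w\in\U}\psi(x,p,w)=\min_{w\in\U}\bigl(\hat G(x)^\top p+\theta\bigr)^\top w.
\]
Take a Lipschitz $\chi:\R^n\to[0,1]$ that equals one at $x$ and zero at all samples, and set:
\[
G'=\hat G+(1-\chi)\Delta_G+\chi\,p\theta^\top.
\]
The plant $(f,G')$ is admissible and agrees with $(f,G)$ at the samples, so it is consistent. Moreover, $\min_wp^\top(f(x)+G'(x)w)=\Gamma_f(x,p)$. By \eqref{eq:viol} and Lemma~\ref{lem:nec}, (iii) fails.
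\end{proof}

With no data, Theorem~\ref{thm:exact} becomes an exact actuator-authority condition.

\begin{corollary}\label{cor:auth}
We have $\Lambda_\D\le\Lambda_{\hat f}+\bar\delta_f$, with equality for $\D=\emptyset$. Suppose that $m=n$, and that $\|\hat G^{-1}\|\le1/\underline g$ and $\|\hat f\|\le\bar F$ on the closed funnel. Then $\rho$ is certified if:
\begin{equation}
(\underline g-\bar\delta_G)\min_i\bar u_i\ge\bar F+\bar\delta_f+\max_t\|\dot\rho(t)\|.
\label{eq:auth}
\end{equation}
\end{corollary}
\begin{proof}
For unit $p$, we have $p^\top\Delta_f\le\bar\delta_f$, with equality for the admissible constant error $\bar\delta_fp$. For the second claim, let $b=\hat G(x)^\top p$, so that $\|b\|\ge\underline g$. The input $w=-(\min_i\bar u_i)\,b/\|b\|$ lies in $\U$ and gives $\psi(x,p,w)\le-(\underline g-\bar\delta_G)\min_i\bar u_i$.
\end{proof}

\begin{rem}
In its own notation, \cite[Thm.~2]{source} requires $\underline g\bar u_i\ge v\|\lambda\|+\bar F_{\hat f}+\bar k^\star s_{\max}^\star$ for all $i$. There $v\|\lambda\|\ge\|\dot\rho\|$ and $\bar k^\star s^\star_{\max}\ge\underline k^\star s^\star_{\rm th}=\bar\delta_f+\bar\delta_G\|\bar u\|$. If that condition holds for one initial state, then \eqref{eq:auth} holds, and \eqref{eq:ctrl} succeeds from all initial states.

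The second certificate \cite[Thm.~3]{source} assumes that $\dot V=s^\top(\dot x-\dot P\xi)$ is Lipschitz on a bounded boundary layer. Then $\dot V$ is bounded, while the PPC signal $s$ diverges at the boundary. The relative velocity along $s$ must therefore tend to zero at every boundary point. We place the regularity assumption on the model error instead, which permits strictly inward motion.
\end{rem}

\subsection{Learning Rate}
\begin{assumption}\label{ass:rate}
We have $r\ge1$ and $m=n$. A compact box $\mathcal X_c$ contains the samples and the closure of a reference funnel $\rho^\star$. On $\mathcal X_c$, $\|\hat G^{-1}\|\le1/\underline g$ and $\|\hat G\|\le\bar g$. If $r\ge2$, then $\hat G$ has a Lipschitz derivative there.
\end{assumption}

Set $\alpha:=\min\{r,2\}$ and $\bar\delta:=\bar\delta_v+\bar\delta_G\|\bar u\|$. For weights $\omega_a$, define:
\[
E(x,\omega):=\Bigl\|x-\sum_a\omega_ax_a\Bigr\|+\sum_a\omega_a\|x-x_a\|^\alpha.
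\]
Call a map on a box \emph{$C$-regular} if it is $C$-Lipschitz and, when $\alpha=2$, has a $C$-Lipschitz derivative. Such a map $g$ satisfies:
\begin{equation}
\Bigl\|g(x)-\sum_a\omega_ag(x_a)\Bigr\|\le C\,E(x,\omega).
\label{eq:taylor}
\end{equation}
This is immediate for $\alpha=1$ and follows from Taylor's formula at $x$ for $\alpha=2$. By the product rule, there is a constant $C_g$, determined by $\hat G$, $L$, and $\bar\delta_f$, such that $g:=\hat G^{-1}\Delta_f$ is $C_g$-regular on $\mathcal X_c$ for every admissible plant.

The next bound uses the computable vectors $\hat u_a:=\hat G(x_a)^{-1}(v_a-\hat f(x_a))$, which need not lie in $\U$.

\begin{lemma}\label{lem:second}
Under Assumptions~\ref{ass:model} and~\ref{ass:rate}, for all $x\in\mathcal X_c$, unit vectors $p$, and weights $\omega$:
\begin{equation}
\begin{aligned}
\Gamma_\D(x,p)\le{}&p^\top\Bigl(\hat f(x)+\hat G(x)\sum_a\omega_a\hat u_a\Bigr)\\
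&+\bar gC_gE(x,\omega)+(1+\bar g/\underline g)\bar\delta.
\end{aligned}
\label{eq:second}
\end{equation}
\end{lemma}
\begin{proof}
Take a consistent plant and its inputs $u_a$. By \eqref{eq:data}:
\begin{equation}
\|\hat u_a-g(x_a)-u_a\|\le\bar\delta/\underline g.
\label{eq:uhat}
\end{equation}
The input $w=\sum_a\omega_au_a$ lies in $\U$, so:
\[
\Gamma_f(x,p)\le p^\top\bigl(\hat f(x)+\hat G(x)(g(x)+w)\bigr)+\bar\delta.
\]
By \eqref{eq:taylor} and \eqref{eq:uhat}, $g(x)+w$ is within $C_gE(x,\omega)+\bar\delta/\underline g$ of $\sum_a\omega_a\hat u_a$.
\end{proof}

Minimizing \eqref{eq:second} over $\omega$ is a cone program and requires no regularity of the expert. With all weight on one sample, \eqref{eq:second} is a first-order bound of the type in~\cite{choi}. For $\alpha=2$, averaging over surrounding samples cancels the first-order error.

To obtain a rate, attach a time $t_a\in[0,T]$ to each sample and write $y_a=(t_a,x_a)$. The data are \emph{$\varrho$-dense} for $\rho^\star$ if every point $y=(t,x)$ with $x$ on the boundary of $\{|x|\le\rho^\star(t)\}$ admits weights such that:
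\begin{equation}
\Bigl\|y-\sum_a\omega_ay_a\Bigr\|+\sum_a\omega_a\|y-y_a\|^\alpha\le\varrho^\alpha.
\label{eq:dense}
\end{equation}
We also need to convert a small violation of \eqref{eq:cert} into a small increase in width.

\begin{lemma}\label{lem:widen}
Let $r\ge1$. For each funnel $\rho^\star$ there is $C_1>0$ with the following property. For $0\le\gamma\le1/C_1$, there is a funnel $\rho^\gamma$ with $\rho^\gamma(0)=\rho^\star(0)$ and $\rho^\star\le\rho^\gamma\le\rho^\star+C_1\gamma\one$ such that, for every admissible $f$, $\Lambda_f(\rho^\star)\le\gamma$ implies $\Lambda_f(\rho^\gamma)\le0$.
\end{lemma}
\begin{proof}
Let $\bar L$ be a common Lipschitz constant of the functions $\Gamma_f(\cdot,p)$, $\|p\|=1$, on a box containing the funnel $\rho^\star+\one$. Set $C_1=Te^{\sqrt n\bar LT}$, $\beta(t)=\gamma te^{\sqrt n\bar Lt}\le1$, and $\rho^\gamma=\rho^\star+\beta\one$. Each $(t,x,p)\in\N(\rho^\gamma)$ has a counterpart $(t,x^\star,p)\in\N(\rho^\star)$ with the same $\zeta$, and $\|x-x^\star\|\le\sqrt n\beta$. Hence:
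\[
\Gamma_f(x,p)\le|p|^\top\dot\rho^\star+\gamma+\sqrt n\bar L\beta\le|p|^\top\dot\rho^\star+\dot\beta.
\]
Since $\|p\|_1\ge1$ and $\dot\beta\ge0$, this is at most $|p|^\top\dot\rho^\gamma$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:model} and~\ref{ass:rate} hold. Suppose the true plant satisfies \eqref{eq:data} with $u_a=\pi(t_a,x_a)$ for an unknown $C_\pi$-regular expert $\pi:[0,T]\times\mathcal X_c\to\U$. Suppose also that, for some $\mu\ge0$:
\begin{equation}
p^\top(f+G\pi)\le|p|^\top\dot\rho^\star-\mu\qquad\text{on }\N(\rho^\star).
\label{eq:expert}
\end{equation}
If the data are $\varrho$-dense, then $\Lambda_\D(\rho^\star)\le\gamma-\mu$, where:
\[
\gamma:=\bar g(2C_g+C_\pi)\varrho^\alpha+2(1+\bar g/\underline g)\bar\delta.
\]
Thus $\rho^\star$ is certified if $\gamma\le\mu$, and $\rho^\gamma$ is certified if $\gamma\le1/C_1$.

If $\rho^\star\in C^2$, then $M$ samples can be placed so that $\varrho=O(M^{-1/n})$. For $\bar\delta=0$, they certify a funnel that starts at $\rho^\star(0)$ and exceeds $\rho^\star$ by $O(M^{-\alpha/n})$.
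\end{theorem}
\begin{proof}
Fix $(t,x,p)\in\N(\rho^\star)$ and weights as in \eqref{eq:dense}, so that $E(x,\omega)\le\varrho^\alpha$. Apply \eqref{eq:taylor} to the true $g$, and to $\pi$ in the variable $y$. Together with \eqref{eq:uhat}, this gives:
\[
\Bigl\|\sum_a\omega_a\hat u_a-g(x)-\pi(t,x)\Bigr\|\le(C_g+C_\pi)\varrho^\alpha+\bar\delta/\underline g.
\]
The vector $\hat f+\hat G(g+\pi)=f+\hat G\pi$ is within $\bar\delta$ of $f+G\pi$. Now \eqref{eq:second} and \eqref{eq:expert} yield $\Gamma_\D(x,p)\le|p|^\top\dot\rho^\star-\mu+\gamma$. The claim about $\rho^\gamma$ follows from Lemma~\ref{lem:widen}.

For the last part, put a rectangular grid of mesh at most $\tau$ on each of the $n$-dimensional boxes $[0,T]\times\{\zeta\in\mathcal C:\zeta_i=\pm1\}$. This takes $O(\tau^{-n})$ nodes. Place the samples at their images under the $C^2$ map $(t,\zeta)\mapsto(t,\operatorname{diag}(\rho^\star(t))\zeta)$. Every $(t,\zeta)$ is a convex combination of the corners of its cell. With these weights, Taylor's formula bounds the first term of \eqref{eq:dense} by $O(\tau^2)$, and the second is $O(\tau^\alpha)$.
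\end{proof}

\begin{rem}
By the argument of Lemma~\ref{lem:nec}, \eqref{eq:expert} holds with $\mu=0$ whenever the expert renders $\rho^\star$ invariant. For $r\ge2$ and $\bar\delta=0$, a margin $\mu>0$ is certified at a sample spacing of order $\sqrt\mu$ rather than $\mu$. The rate persists if the samples are moved by $O(\tau^\alpha)$ into the open funnel, or if $\bar\delta=O(\tau^\alpha)$.

The synthesis does not need to know $\rho^\star$. If $\rho^\star$ satisfies \eqref{eq:o1} and \eqref{eq:o2} with $\rho^\star<\rho^{\rm up}$, then $\rho^\gamma$ is feasible for small $\gamma$. The value of \eqref{eq:opt} then exceeds the cost of $\rho^\star$ by at most $nTC_1\gamma$.
\end{rem}

\subsection{Optimality and the Cost of Missing Inputs}
We compare this rate with the one available from state-input data. An admissible plant is \emph{input-consistent} if it satisfies \eqref{eq:data} with the inputs that were actually applied.

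\begin{proposition}\label{prop:inputs}
Let Assumption~\ref{ass:model} hold with $r\ge1$, let $\bar\delta=0$, and let $\rho^\star$ be viable for the true plant. Let the $M$ samples form a uniform grid of a box that contains this funnel. Then, for large $M$ and some $\gamma=O(M^{-r/n})$, \eqref{eq:ctrl} renders $\rho^\gamma$ invariant for every input-consistent plant.
\end{proposition}
\begin{proof}
Let $\tau=O(M^{-1/n})$ be the mesh. For an input-consistent drift $f'$, the difference $f'-f$ vanishes on the grid. Given $x$, take a block of $(r+1)^n$ adjacent nodes whose hull contains $x$. The Taylor polynomial of $f'-f$ at $x$ of degree $r-1$ is $O(\tau^r)$ at these nodes. It equals its tensor Lagrange interpolant, whose operator norm does not depend on $\tau$. Thus $\|f'(x)-f(x)\|=O(\tau^r)$, uniformly in $x$ and $f'$. Lemma~\ref{lem:nec} gives $\Lambda_f(\rho^\star)\le0$, so $\Lambda_{f'}(\rho^\star)\le O(\tau^r)$. Apply Lemma~\ref{lem:widen} and Proposition~\ref{prop:suff}.
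\end{proof}

Both exponents are sharp on the following instance:
\begin{equation}
\begin{gathered}
f=\hat f=0,\quad G=\hat G=I,\quad\bar u=\one,\quad\bar\delta=0,\\
T=1,\quad\rho^\star(t)=(2-t)\one,\quad\pi_i(x)=-\varphi(x_i).
\end{gathered}
\label{eq:instance}
\end{equation}
Here $\varphi:\R\to[-1,1]$ is smooth, with $\varphi(\ell)=\sign\ell$ for $|\ell|\ge1$. This expert satisfies \eqref{eq:expert} with $\mu=0$, so Theorem~\ref{thm:upper} and Proposition~\ref{prop:inputs} both apply.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:instance} with $r\ge1$ and $L,\bar\delta_f>0$. There is $c>0$, depending only on $n,r,L,\bar\delta_f$, such that the following holds for any $M\ge1$ samples of the expert and any funnel with $\rho(0)\ge\rho^\star(0)$.
\begin{enumerate}
\item[(a)] If $\rho$ is viable for every consistent plant, then:
\[
\rho_1(T)\ge\rho_1^\star(T)+cM^{-\min\{r,2\}/n}.
\]
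\item[(b)] If $\rho$ is viable for every input-consistent plant, then $\rho_1(T)\ge\rho_1^\star(T)+cM^{-r/n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $\rho$ is viable for the true plant. Lemma~\ref{lem:nec} gives $\dot\rho\ge-\one$, and hence $\rho\ge\one$.

\emph{Unsampled points.} Let $\tau=\frac12(4M)^{-1/n}$. Call a point $x^\circ\in[\frac32,2]\times[0,1]^{n-1}$ a \emph{hole} if its distance from every sample is at least $\tau$. The balls of radius $\tau$ around the samples have total volume at most $M(2\tau)^n=1/4$. The holes therefore have volume at least $1/4$. The compact set $Y\subseteq[\frac32,2]$ of their first coordinates has measure at least $1/4$.

\emph{Hidden drifts.} Fix a smooth $\chi:\R^n\to[0,1]$ with $\chi(0)=1$ and support in the ball of radius $1/2$. For a hole $x^\circ$, consider:
\begin{align*}
f^{\rm I}(x)&=c_0\tau^r\chi\bigl((x-x^\circ)/\tau\bigr)e_1,\\
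f^{\rm II}(x)&=c_0\bigl(\tau^2-\|x-x^\circ\|^2\bigr)\chi(x-x^\circ)e_1.
\end{align*}
Their derivatives of orders $0,\dots,r$ are bounded by $c_0$ times a constant independent of $\tau$ and $x^\circ$. Both are thus admissible for some $c_0\in(0,1]$ depending only on $n,r,L,\bar\delta_f$.

The drift $f^{\rm I}$ vanishes at all samples, so it is input-consistent. The first component of $f^{\rm II}(x_a)$ lies in $[-1/4,0]$. It is nonzero only if $(x_a)_1\ge1$, and there $(v_a)_1=-1$. Hence $u_a':=v_a-f^{\rm II}(x_a)\in\U$ for all $a$. These inputs reproduce the data, so $f^{\rm II}$ is consistent.

\emph{Accumulated width.} In case (a) with $r\ge2$, use $f^{\rm II}$ and put $j=2$. In all other cases, use $f^{\rm I}$ and put $j=r$. The chosen drift equals $c_0\tau^je_1$ at $x^\circ$. Whenever $\rho_1(t)\in Y$, there is a hole with $(t,x^\circ,e_1)\in\N(\rho)$, because $\rho\ge\one$. Applying Lemma~\ref{lem:nec} to the corresponding plant gives:
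\begin{equation}
\dot\rho_1(t)\ge-1+c_0\tau^j\,1_Y(\rho_1(t)),\qquad t\in[0,1],
\label{eq:slow}
\end{equation}
where $1_Y$ is the indicator function of $Y$. If $\rho_1(1)\ge3/2$, both claims hold for $c\le1/2$. Otherwise $\rho_1$ crosses $[\frac32,2]$, and a change of variables yields:
\[
\tfrac14\le\int_0^11_Y(\rho_1)(-\dot\rho_1)\,dt\le\int_0^11_Y(\rho_1)\,dt.
\]
Integrating \eqref{eq:slow} now gives $\rho_1(1)\ge1+c_0\tau^j/4$, as required.
\end{proof}

\begin{rem}
The drift $f^{\rm II}$ explains the limit at order two. It is harmful only within distance $\tau$ of $x^\circ$ and helpful elsewhere, so it can vary on a fixed length scale and be arbitrarily smooth. Recorded inputs would reveal its helpful part. From states alone, that part cannot be told apart from the expert's effort. The bound is a worst-case statement: demonstrations that use opposite vertices of $\U$ at the same state would identify the drift there.
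\end{rem}

\section{Examples}
Both examples are evaluated in closed form.

\emph{The controller must be changed.} Let $f=\hat f=0$, $\rho\equiv\one$, $\bar u=a\one$, and:
\[
G=\hat G=\begin{bmatrix}1&2\\1&3\end{bmatrix},\qquad
\hat G^{-1}=\begin{bmatrix}3&-2\\-1&1\end{bmatrix}.
\]
The controller of~\cite{source} is $\sat_{\bar u}(-\hat G^{-1}Ks)$, where $s_i=\operatorname{atanh}(x_i)/(1-x_i^2)$ and $K$ is diagonal with entries between positive constants. For $x_1$ near one and $|x_2|\le1/2$, it applies $u=(-a,a)$, so that $\dot x=(a,2a)$. For small $\epsilon$, the solution from $(1-\epsilon,0)$ reaches the boundary at time $\epsilon/a$. This happens for every learned gain and every $a$, so \cite[Thm.~2]{source} cannot be made global for that controller. Since $\|\hat G^{-1}\|<4$, Corollary~\ref{cor:auth} shows that \eqref{eq:ctrl} succeeds from all initial states whenever $(1/4-\bar\delta_G)a\ge\bar\delta_f$.

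\emph{Data can certify motions that were never demonstrated.} Let $n=2$, $\hat f=0$, $\hat G=I$, $\bar u=\one$, $r=1$, $\bar\delta=0$, and $\bar\delta_f=2$. Without data, \eqref{eq:cert} forces $\dot\rho\ge\one$. Now observe $v_1=\one$ and $v_2=-\one$ at two states within distance $R$ of every point of the funnel. Both velocities are orthogonal to the corner normal $(1,-1)/\sqrt2$. A bound that uses only observed velocities, such as the basic bound of~\cite{choi}, thus cannot certify that both widths shrink at once.

In contrast, \eqref{eq:data} forces $f(x_1)\ge0\ge f(x_2)$ at the two samples. Every consistent drift then satisfies $|f|\le LR\,\one$ on the funnel, and $\Gamma_\D(x,p)\le(LR-1)\|p\|_1$. For $LR<1$, two samples certify contraction of both widths at any rate up to $1-LR$.

\section{Conclusion}
We characterized the funnels whose invariance follows from a nominal model and input-admissible state data, up to one degenerate sample position. A single static saturated feedback enforces each of them. For a known nonsingular input matrix, exact velocities, and sufficient smoothness, the optimal worst-case excess width is of order $M^{-\min\{r,2\}/n}$ without inputs and $M^{-r/n}$ with them. Checking the certificate requires a maximization over the funnel boundary, for which we give no algorithm that is efficient in high dimension. The optimal rate for performance from $t_0=0$ alone also remains to be determined.

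\begin{thebibliography}{99}
\bibitem{ppc} C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp. 2090--2099, 2008.
\bibitem{survey} T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449, 2023.
\bibitem{berger} T.~Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~8, pp. 5368--5382, 2024.
\bibitem{hopfe} N.~Hopfe, A.~Ilchmann, and E.~P. Ryan, ``Funnel control with saturation: Linear MIMO systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~2, pp. 532--538, 2010.
\bibitem{mishra} P.~K. Mishra and P.~Jagtap, ``Approximation-free prescribed performance control with prescribed input constraints,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp. 1261--1266, 2023.
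\bibitem{dong} Y.~Dong, Z.~Guo, and T.~Berger, ``Prescribed-performance tracking under limited and degraded actuation,'' arXiv:2611.40837, 2026.
\bibitem{robey} A.~Robey, H.~Hu, L.~Lindemann, H.~Zhang, D.~V. Dimarogonas, S.~Tu, and N.~Matni, ``Learning control barrier functions from expert demonstrations,'' in \emph{Proc. IEEE CDC}, 2020, pp. 3717--3724.
\bibitem{das} R.~Das, P.~Shankar, V.~Buereddy, R.~Prakash, and P.~Jagtap, ``Learning from demonstration via spatiotemporal tubes for unknown Euler-Lagrange systems,'' arXiv:2607.00534, 2026.
\bibitem{milanese} M.~Milanese and C.~Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, no.~6, pp. 957--975, 2004.
\bibitem{dicbf} ``Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning,'' arXiv:2612.28358, 2026.
\bibitem{choi} J.~J. Choi, C.~A. Strong, K.~Sreenath, N.~Cho, and C.~J. Tomlin, ``Data-driven Hamiltonian for direct construction of safe set from trajectory data,'' arXiv:2504.03233, 2025.
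\bibitem{source} P.~S. Trakas, O.~Mirzaeedodangeh, and L.~Lindemann, ``Learning input-constrained funnel controllers from state trajectory data,'' arXiv:2607.23876, 2026.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{card} P.~Cardaliaguet, ``A differential game with two players and one target,'' \emph{SIAM J. Control Optim.}, vol.~34, no.~4, pp. 1441--1460, 1996.
\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{waarde} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp. 4753--4768, 2020.
\bibitem{korovkin} P.~P. Korovkin, \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{rudi} A.~Rudi, U.~Marteau-Ferey, and F.~Bach, ``Finding global minima via kernel approximations,'' arXiv:2012.11978, 2020.
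\bibitem{kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, pp. 77--108, 1934.
\bibitem{walter} W.~Walter, \emph{Differential and Integral Inequalities}. Springer, 1970.
\end{thebibliography}
\end{document}
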